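\documentclass[page-classic]{epl2}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Attainable Steady States and Minimal Voltage Noise of an Electrical Membrane with Detailed-Balanced Ion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Attainable Steady States of an Electrical Membrane}
\institute{}

\abstract{In the stochastic Hodgkin-Huxley theory of Qian, Zhang and Qian, a membrane capacitor with thermal noise is coupled to ohmic channels whose gating obeys detailed balance. We determine the steady states that this system can approach. Fix finitely many electrical levels, each with a positive conductance, a reversal potential and a capacitance. A joint distribution of voltage and level is a weak limit of steady states of finite kinetic schemes if and only if its mean current vanishes and an explicit free-energy flux is nonnegative. The schemes may be cooperative and arbitrarily large, but they have no power source other than the ionic batteries, and sigmoidal rates suffice. For constant capacitance $C$ and reversal potentials in an interval of length $\Delta$, we deduce the exact infimum of the conductance-weighted voltage variance. Under strong driving it is asymptotic to $3(k_BT/C\Delta^2)^{1/3}$ times the Nyquist-Johnson value $k_BT/C$, and a two-state channel attains this asymptotic value. For independent channels at a stable resting state, the exact infimum of the ordinary variance is obtained in the linear noise approximation.}

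\begin{document}
\maketitle

\section{Introduction}

The Hodgkin-Huxley (HH) theory \cite{hh} describes a nerve membrane as a capacitor that is charged by Na$^+$ and K$^+$ batteries through voltage-gated channels. The Nyquist-Johnson (NJ) theory \cite{nj} gives a capacitor $C$ in thermal equilibrium a Gaussian voltage of variance $k_BT/C$. Qian, Zhang and Qian \cite{qzq} joined the two in one Markov process. They found the detailed balance relation that ties gating rates to the membrane charge. They also showed that unequal reversal potentials replace the NJ equilibrium by a nonequilibrium steady state (NESS), which they computed for rapid gating.

Their work leaves open what the two batteries make possible. Which steady states can a membrane reach when its channels are passive proteins with otherwise arbitrary kinetics? In particular, how much quieter than an equilibrium membrane can it be? Thermal electrical noise is a basic yardstick for threshold fluctuations \cite{lecar}, the detection of weak fields \cite{weaver} and voltage sensing by channels \cite{machta}, and gating is usually counted as a further source of noise. Limits that hold for all feedback mechanisms are known for molecule numbers \cite{lestas}, but they do not involve detailed balance.

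The closest general results concern systems connected to an ideal work reservoir. Horowitz, Zhou and England \cite{hze} found the least power with which added transitions can maintain a given distribution. Pi\~nero, Sol\'e and Kolchinsky \cite{psk} found the most power that such transitions can harvest. From both we take the device of fast transitions that are reversible with respect to the target. That free energy can be the only obstruction is known for state transformations with correlated catalysts \cite{catalysis}, and storing work in an auxiliary weight is a standard idea \cite{weight}. A channel protein, however, is autonomous and has finitely many conformations. It has no external work reservoir, and its transitions conserve the membrane charge.

We prove three results. Theorem 1 characterizes the limits of steady states of the model of \cite{qzq} by one equality and one inequality. Theorem 2 derives from it the exact floor of the conductance-weighted voltage variance at constant capacitance. Theorem 3 gives the floor for a large membrane with independent channels, in the linear noise approximation.

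\section{Stochastic membrane dynamics and its histograms}

Fix a finite set of {\em electrical levels} $a$, each with a conductance $g_a>0$, a reversal potential $E_a$ and a capacitance $C_a>0$. A {\em scheme} has finitely many conformations $i$. Each conformation has a level, whose parameters we write as $g_i,E_i,C_i$, together with a gating charge $z_i$ and a free energy $\mu_i$. The membrane charge $Q$ and the conformation $K_t$ obey
\begin{equation}
 dQ=-g_{K_t}\big(V-E_{K_t}\big)dt+\sqrt{2k_BTg_{K_t}}\,dB_t,
 \qquad V=\frac{Q-z_{K_t}}{C_{K_t}},
\label{sde}
\end{equation}
where $B_t$ is a Brownian motion. When $Q=q$, the conformation jumps from $i$ to $j$ at rate $\lambda_{ij}(q)$, leaving $Q$ unchanged. The rates are continuous and nonnegative, and those that are not identically zero connect all conformations. They satisfy detailed balance:
\begin{equation}
 w_{ij}(q)\equiv e^{-U_i(q)/k_BT}\lambda_{ij}(q)=w_{ji}(q),
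 \qquad U_i(q)=\mu_i+\frac{(q-z_i)^2}{2C_i}.
\label{db}
\end{equation}
We add four comments on this setting.

($i$) Equations (\ref{sde}) and (\ref{db}) are those of \cite{qzq}, with the gating potential written as $\epsilon_i=-z_i/C_i$ and retained out of equilibrium. With two ions, $g_a$ is the sum of their conductances and $E_a$ is the conductance-weighted mean of their reversal potentials.

($ii$) The variable $K_t$ describes all proteins of the membrane together, so cooperativity is allowed. Many conformations may share one level. We call the joint stationary law $\rho_a(x)dx$ of the level and of $x=Q-z_{K_t}=C_aV$ the {\em histogram} of the scheme.

($iii$) A scheme is {\em sigmoidal} if, with constants $k_{ij}=k_{ji}\ge0$,
\begin{equation}
 \lambda_{ij}(q)=\frac{k_{ij}}{1+e^{[U_j(q)-U_i(q)]/k_BT}}.
\label{sigmoid}
\end{equation}
Such a scheme senses the voltage only through the energies of its conformations.

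($iv$) The processes in our construction live on finitely many copies of the line, which we call sheets. On each sheet they diffuse with constant positive diffusivity and a smooth drift that is affine and restoring outside a compact set. Finitely many kinds of jumps, with continuous rates, connect the sheets. The jumps either leave the coordinate fixed or have bounded rates and sizes. Even powers of the coordinate are then Lyapunov functions, and compact sets are small sets. Hence there is a unique stationary law, with all moments finite, and the total variation distance from it is at most $c(1+x^2)e^{-t/c}$ for a start at $x$ \cite{mt}. It is the only probability law that annihilates $\mathcal LF$ for every smooth compactly supported $F$, where $\mathcal L$ is the generator \cite{ek}.

This gives a {\em continuity principle}: if generators converge uniformly on each such $F$ to a generator of this class, and their stationary laws are tight, then these laws converge weakly to the stationary law of the limit. For schemes with fixed charges and levels, all moments are bounded independently of the rates, since jumps do not change $Q$.

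\section{A second-law relation that characterizes the steady states}

For a probability law $\rho$ of $(x,a)$, put $\phi_a=x/C_a+k_BT\rho_a'/\rho_a$ and define
\begin{equation}
 I[\rho]=\sum_a g_a\int\Big(\frac{x}{C_a}-E_a\Big)\rho_a\,dx,
 \qquad
 \Pi[\rho]=\sum_a g_a\int\phi_a\,(E_a-\phi_a)\,\rho_a\,dx.
\label{IPi}
\end{equation}
We set $\Pi=-\infty$ unless $\rho$ has a finite second moment and each $\sqrt{\rho_a}$ lies in $H^1(\mathbb R)$. Here $I$ is the mean ionic current. The quantity $\Pi$ is the rate at which Eq.~(\ref{sde}), acting alone, raises the free energy $\sum_a\int\rho_a\,(x^2/2C_a+k_BT\ln\rho_a)\,dx$. Neither refers to the kinetics.

{\bf\em Theorem 1.} {\em A probability law $\rho$ is a weak limit of histograms of schemes with the given levels if and only if}
\begin{equation}
 \Pi[\rho]\ge0\qquad\mbox{\em and}\qquad I[\rho]=0.
\label{main}
\end{equation}
{\em Every such law is also a weak limit of histograms of sigmoidal schemes.}

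In the proofs we take $k_BT=1$, and $\langle\cdot\rangle$ denotes an average. Expanding (\ref{IPi}) and integrating by parts gives
\begin{equation}
 -\Pi[\rho]=\sum_a g_a\int\Big\{4\big[(\sqrt{\rho_a})'\big]^2
 +\Big[V(V-E_a)-\frac{2}{C_a}\Big]\rho_a\Big\}dx,
 \qquad V=\frac{x}{C_a}.
\label{form}
\end{equation}
The first term is a Fisher information, which is convex and weakly lower semicontinuous. So $\Pi$ is concave and upper semicontinuous, and $\Pi\ge0$ bounds the second moment. The laws satisfying (\ref{main}) therefore form a compact convex set. For the necessity of (\ref{main}) it remains to treat the histogram of one scheme.

{\bf\em Proof of necessity.} Stationarity of $\langle Q\rangle$ gives $I=0$. By the stationary Fokker-Planck-master equation and the strong maximum principle, $(Q,K)$ has positive $C^2$ densities $f_i(q)$. With $h_i=U_i+\ln f_i$, that equation reads
\begin{equation}
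 J_i'=\sum_jw_{ij}\big(e^{h_j}-e^{h_i}\big),\qquad J_i=g_if_i\,(E_i-h_i').
\end{equation}
Let $\theta(h)=N\tanh(h/N)$. Since $w_{ij}$ is symmetric and $\theta$ is increasing, $\sum_i\theta(h_i)J_i'\le0$.

Let $0\le\kappa\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$, and put $\kappa_R(q)=\kappa(q/R)$. Multiplying the last inequality by $\kappa_R$ and integrating by parts,
\begin{equation}
 \sum_i\int\kappa_R\,\theta'(h_i)\,g_if_i\,h_i'(h_i'-E_i)\,dq
 \le\sum_i\int\kappa_R'\,\theta(h_i)J_i\,dq.
\label{cut}
\end{equation}
The right side vanishes as $R\to\infty$. This is clear for the part of $J_i$ that contains $E_i$. For the other part, write $\theta(h_i)f_ih_i'=e^{-U_i}[\Psi(h_i)]'$, where $\Psi(h)=\int_{-\infty}^h\theta(y)e^ydy$ satisfies $|\Psi(h)|\le Ne^h$. One more integration by parts bounds its contribution by $Ng_i\int(|\kappa_R''|+|\kappa_R'U_i'|)f_i\,dq$, which tends to zero.

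On the left side, $h_i'(h_i'-E_i)\ge-E_i^2/4$. Fatou's lemma, first as $R\to\infty$ and then as $N\to\infty$, gives $\langle g\,h'(h'-E)\rangle\le0$. In particular the Fisher information is finite. Finally, $\rho_a(x)$ is the sum of $f_i(x+z_i)$ over the conformations of level $a$. Thus $\phi_a(x)$ is the conditional mean of $h'$ given $(x,a)$, and Jensen's inequality yields $\Pi[\rho]\ge0$. $\square$

If all $E_a$ equal $E$ and $I=0$, then $\Pi=-\langle g(\phi-E)^2\rangle$. Condition (\ref{main}) then leaves only the NJ Gaussians, with arbitrary weights on the levels. These are limits of equilibria of sigmoidal schemes with one conformation per level. We may therefore assume that the $E_a$ are not all equal.

\section{Channel kinetics for a prescribed histogram}

We now prove sufficiency. We first hold the membrane near the target with the help of unlimited stores of charge and energy. Both stores are then replaced by finite sets of conformations, using the following fact.

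{\bf\em Lemma.} {\em Let $X$ be a process as in (iv), with bounded rates, whose jumps begin and end in $|x|\le\ell$. Let each kind of jump carry an integer mark of modulus at most $L$, and let the stationary mean rate at which marks accumulate be zero. Suppose that on each sheet there are jumps with marks $+1$ and $-1$ that stay on the sheet and have positive rates near $x=0$. Add the marks to a counter $m\in\{0,\dots,M\}$, and suppress the jumps that would take it out of this range. Then, as $M\to\infty$, the stationary probability that some jump is being suppressed tends to zero, and the stationary law of $X$ tends weakly to the original one.}

{\em Proof.} First let the counter be unrestricted. Let $b(X)$ be the mean rate of marks at $X$ and $P_t$ the semigroup of $X$. By (iv), $\chi=\int_0^\infty P_tb\,dt$ exists and $|\chi|\le c(1+x^2)$. The process
\[
 Y_t=m_t-m_0+\chi(X_t)-\chi(X_0)
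\]
is a martingale. For starting points with $|x|\le\ell$, its increments over unit times have uniformly bounded second moments. Hence $\mathbb EY_t^2\le ct$ for integers $t\ge1$.

Fix an integer $L'\ge L+1+2\sup_{|x|\le\ell}|\chi|$. Start with $|x|\le\ell$ and $m_0=L'$, and let $\tau$ be the first time that $m<L$. A jump ends at time $\tau$, so $Y_\tau\le-1$. Optional stopping gives
\[
 \Pr\{\tau\le t\}\le\mathbb E[Y_t;\tau>t]\le\big(ct\Pr\{\tau>t\}\big)^{1/2}.
\]
Therefore $\Pr\{\tau>t\}\ge c'/t$ for some $c'>0$.

Now take the stationary restricted process and put $D=\{m<L,\ |x|\le\ell\}$. From any point of $D$, the process lies in $\{m=L',\ |x|\le\ell\}$ one time unit later with probability at least some $p>0$, independent of large $M$. From there it agrees with the unrestricted process until $\tau$, or until $m>M-L$. Within a fixed time, the second event has probability tending to zero as $M\to\infty$.

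The events ``in $D$ at time $-k$, and $m\ge L$ throughout $[1-k,0]$'' are disjoint for $k=1,2,\dots$ Thus for every $t$,
\[
 \limsup_{M\to\infty}\ \Pr(D)\cdot pc'\sum_{k=1}^t\frac1k\le1.
\]
So $\Pr(D)\to0$. The same argument applies at the upper end of the counter, and no jump is suppressed elsewhere. The second moment of $x$ is bounded uniformly in $M$. Every limit point of the law of $X$ therefore annihilates the original generator, and (iv) identifies it. $\square$

{\bf\em A regular target.} Fix $\rho$ satisfying (\ref{main}) and a convex, weakly open neighborhood $\mathcal O$ of it. We shall produce a histogram in $\mathcal O$.

There is a law with $I=0$ and $\Pi>0$. To see this, give the levels positive probabilities and let $\bar E=\langle gE\rangle/\langle g\rangle$. On level $a$, let $V$ be Gaussian with variance $1/C_a$ and mean $(E_a+\bar E)/2$. Then $\phi_a$ equals this mean, and
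\begin{equation}
 I=0,\qquad \Pi=\tfrac14\big\langle g(E-\bar E)^2\big\rangle>0.
\label{slater}
\end{equation}
By mixing a little of this law into $\rho$, we may assume $\Pi[\rho]>0$. Small translations in $x$ then give $I$ either sign and keep $\Pi>0$.

Write $X=(x,a)$ and $u(X)=x^2/2C_a$. For each of the two translates, approximate $\sqrt{\rho_a}$ by a smooth compactly supported function in the norm $\big(\int[\psi'^2+(1+x^2)\psi^2]dx\big)^{1/2}$. Square it, add a small multiple of $e^{-u}$, and normalize. By (\ref{form}) and concavity we obtain $\rho^0,\rho^1\in\mathcal O$ with $I[\rho^0]<0<I[\rho^1]$, such that every mixture $\rho^r=(1-r)\rho^0+r\rho^1$ has $\Pi[\rho^r]>0$.

Each mixture has the form $\rho^r=e^{h-u}$, where $h=h^r$ is smooth and constant outside a compact set. If $\mathcal L_0=g_a[\partial_x^2-(V-E_a)\partial_x]$ is the generator of (\ref{sde}), integration by parts shows
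\begin{equation}
 \Pi[\rho^r]=\langle\mathcal L_0h\rangle_{\rho^r}.
\label{power}
\end{equation}

{\bf\em Unlimited stores.} Let $\eta>0$ be small and $\varepsilon=\eta^4$. Add two kinds of moves $X\to X'$ to $\mathcal L_0$. A charge move has $X'=(x\pm\eta,a)$ and prefactor $\Lambda=\eta^{-3}$. A level move has $X'=(x,a')$ with $a'\ne a$ and prefactor $\Lambda=\eta^{-1}$. A move draws energy $k\varepsilon$ from a store, where $k\in\mathbb Z$, and occurs at rate
\begin{equation}
 \frac{\Lambda\,\omega\big(k-[h(X')-h(X)]/\varepsilon\big)}
 {1+e^{u(X')-u(X)-k\varepsilon}},
 \qquad \omega(y)=\max(1-|y|,0).
\label{rates}
\end{equation}
Only finitely many $k$ occur, because $h$ is bounded. The numerator is unchanged under the reversal $(X,X',k)\to(X',X,-k)$. Summed over $k$, the rate is $\Lambda\{\rho^r(X')/[\rho^r(X)+\rho^r(X')]+O(\varepsilon)\}$.

Call the resulting generator $\mathcal L_\eta$. For smooth compactly supported $F$, Taylor expansion gives the uniform limit
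\begin{equation}
 \eta\,\mathcal L_\eta F\ \longrightarrow\
 \frac{(\rho^r_aF_a')'}{2\rho^r_a}
 +\sum_{a'}\frac{\rho^r_{a'}}{\rho^r_a+\rho^r_{a'}}\,(F_{a'}-F_a)
 \qquad(\eta\to0).
\end{equation}
The limiting generator is reversible with respect to $\rho^r$. Outside a fixed compact set, charge moves have $k=0$ and are biased toward the origin. Together with the restoring drift of $\mathcal L_0$, this gives
\[
 \eta\,\mathcal L_\eta x^2\le c_1-c_2\big[|x|\min(|x|,\eta^{-1})+\eta x^2\big]
 \le c_3-c_2|x|^{3/2},
\]
with positive constants independent of $\eta$ and $r$. So $\langle|x|^{3/2}\rangle$ stays bounded. By the continuity principle, the stationary law tends to $\rho^r$ and its mean current tends to $I[\rho^r]$. The convergence is uniform in $r$, since the argument also applies along sequences $r_\eta\to r$.

In a steady state, the mean rate at which moves decrease $h$ equals $\langle\mathcal L_0h\rangle$. In each move, $k\varepsilon$ differs from the change of $h$ by at most $\varepsilon$. The mean power delivered to the store is thus $\langle\mathcal L_0h\rangle+O(\varepsilon\eta^{-3})$. By (\ref{power}) it tends to $\Pi[\rho^r]>0$.

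Fix $\eta$ so small that, for all $r$, the stationary law lies in $\mathcal O$ and the power is positive, and that the mean currents at $r=0$ and $r=1$ have opposite signs. Now multiply (\ref{rates}) by $\kappa_\ell(x)\kappa_\ell(x')$. At fixed $\eta$, second moments are bounded uniformly in $\ell$ and $r$, so these three properties persist for large $\ell$. The mean current is continuous in $r$ for the same reason. Choose $r$ at which it vanishes.

{\bf\em Finite stores.} Give a charge move $x\to x\pm\eta$ the mark $\mp1$, and a level move the mark $0$. Since $\langle x\rangle$ is stationary and the mean current is zero, the marks accumulate at mean rate zero. Apply the Lemma, and call the counter $n$. For a large enough counter, the law of $X$ remains in $\mathcal O$ and the power remains positive.

Next regard $(a,n)$ as the sheet, and give each move the new mark $-k$. These marks accumulate at a positive mean rate. Add leak moves that leave $(x,a,n)$ unchanged and carry marks $\pm1$, with rates $\nu\kappa_\ell(x)/(1+e^{\pm\varepsilon})$. They contribute $-\nu\langle\kappa_\ell\rangle\tanh(\varepsilon/2)$ to the mean rate, so some $\nu>0$ makes the total zero. Apply the Lemma again, with a counter $m$ so large that the law of $X$ remains in $\mathcal O$.

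The process obtained is a scheme. Its conformations are $i=(a,n,m)$, with
\begin{equation}
 z_i=n\eta,\qquad \mu_i=m\varepsilon,\qquad Q=x+n\eta.
\end{equation}
Every move preserves $Q$, and the exponent in (\ref{rates}) is $U_j-U_i$. Each rate, including those of the leak, is a symmetric factor divided by $1+e^{U_j-U_i}$. Hence (\ref{db}) holds exactly, and the histogram lies in $\mathcal O$.

{\bf\em Sigmoidal rates.} In this scheme each $w_{ij}$ is continuous and compactly supported. Fix one level, with capacitance $C_0$. By convolution and Riemann sums, $w_{ij}(q)e^{q^2/2C_0}$ is a uniform limit of finite sums of terms $c/\cosh[Z(q-q_0)]$ with $c,Z>0$. By the continuity principle, we may assume that it equals such a sum.

Replace each term by a path $i\leftrightarrow i_+\leftrightarrow i_-\leftrightarrow j$ through two new conformations of the fixed level. Give them charges $\pm ZC_0$ and free energies such that
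\[
 U_{i_\pm}(q)=H+\frac{q^2}{2C_0}\mp Z(q-q_0).
\]
Give the three edges the rates (\ref{sigmoid}) with prefactor $4ce^H$. The series combination of their weights $w$ is
\begin{equation}
 \frac{4ce^H}{e^{U_i}+2e^{U_{i_+}}+2e^{U_{i_-}}+e^{U_j}}
 \ \longrightarrow\ \frac{c\,e^{-q^2/2C_0}}{\cosh[Z(q-q_0)]}
 \qquad(H\to\infty),
\label{series}
\end{equation}
locally uniformly in $q$.

The stationary laws are tight as $H\to\infty$. On bounded sets of $q$, the rates into the pair $\{i_+,i_-\}$ stay bounded, and the rates out of it diverge. Testing stationarity with $\kappa_R(q)$ times the indicator of the pair shows that the pair has no mass in the limit.

Extend a test function from the old conformations to each path by interpolating linearly in the resistances $1/w$. The extension has two derivatives bounded uniformly in $H$. The jump part of the generator annihilates it at $i_\pm$, and acts at $i$ and $j$ as a single edge with weight (\ref{series}). Every limit point of the stationary laws is therefore the stationary law of the scheme before the replacement. For large $H$, the sigmoidal scheme has its histogram in $\mathcal O$. This completes the proof of Theorem 1. $\square$

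\section{Voltage fluctuations below the Nyquist-Johnson level}

Now let all levels have capacitance $C$, and let their reversal potentials lie in an interval of length $\Delta>0$. Write $\langle F\rangle_g=\langle gF\rangle/\langle g\rangle$, and let $\mathrm{Var}_g$ be the corresponding variance. This is the time average when time is counted in units of the instantaneous membrane time constant $C/g$. It is the ordinary average if the total conductance is constant. Define
\begin{equation}
 \alpha=\frac{C\Delta^2}{k_BT},\qquad \delta=\frac{\sqrt\alpha}{2},\qquad
 \Theta(\alpha)=\min\Big\{s+m^2:\ s>0,\ \frac{(1-s)^2}{s}\le m(\delta-m)\Big\}.
\label{Theta}
\end{equation}

{\bf\em Theorem 2.} {\em Every scheme with such levels satisfies}
\begin{equation}
 \mathrm{Var}_g(V)\ge\Theta(\alpha)\,\frac{k_BT}{C}.
\label{floor}
\end{equation}
{\em For every $\alpha>0$, this value is approached by sigmoidal schemes of constant total conductance. Moreover,}
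\begin{equation}
 \Theta=1-\tfrac14\sqrt\alpha+O(\alpha)\quad(\alpha\to0),
 \qquad \Theta\sim3\alpha^{-1/3}\quad(\alpha\to\infty),
\label{asym}
\end{equation}
{\em and two conformations suffice to attain the second asymptotic value.}

{\em Proof.} Take $C=k_BT=1$ and shift the voltage so that $|E_a|\le\delta$. Split $\mathrm{Var}_g(V)=s+m^2$, where $s$ is the weighted mean of the variances within levels and $m\ge0$ is the weighted standard deviation of the level means. By the Cram\'er-Rao and Jensen inequalities, the Fisher term in (\ref{form}) is at least $\langle g\rangle/s$. Since $I=0$,
\[
 \langle V(V-E)\rangle_g=\mathrm{Var}_g(V)-\mathrm{Cov}_g(V,E)\ge s+m^2-m\delta.
\]
So $\Pi\ge0$ implies $1/s-2+s+m^2-m\delta\le0$. This is the constraint in (\ref{Theta}), and (\ref{floor}) follows.

Conversely, take a minimizer $(s,m)$ and two equally likely levels of equal conductance with $E=\pm\delta$. Let $V$ be Gaussian on them, with means $\pm m$ and variance $s$. This law satisfies (\ref{main}), so Theorem 1 supplies sigmoidal schemes whose histograms converge to it weakly.

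Their variances converge too. At a minimizer the constraint in (\ref{Theta}) is an equality, so the limit law has $\Pi=0$. Each approximating histogram has $\Pi\ge0$, and its first moments on each level converge. Lower semicontinuity of the Fisher term in (\ref{form}) then bounds $\limsup\langle V^2\rangle$ by the second moment of the limit.

For small $\delta$, the constraint gives $1-s\le\delta/2$, and the choice $m=\delta/2$ attains this up to $O(\delta^2)$. For large $\delta$, the choice $s=2\alpha^{-1/3}$ is feasible with $m^2\sim\alpha^{-1/3}$. Thus minimizers have $s\to0$, and hence $sm\ge(1-o(1))/\delta$. The arithmetic-geometric mean inequality $s+m^2\ge3(sm/2)^{2/3}$ completes (\ref{asym}).

Finally, take two conformations of equal conductance and free energy, with charges $\pm z$ and reversal potentials $\mp\delta$. Let the prefactor in (\ref{sigmoid}) tend to infinity. Any limit of the stationary laws has conditional probabilities proportional to $e^{\pm zq}$. Testing stationarity with functions of $q$ alone then gives the charge density
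\[
 f(q)\propto e^{-q^2/2}(\cosh zq)^{1-\delta/z}.
\]
Moments converge by (iv), and in the limit
\[
 \langle V^2\rangle=\langle q^2\rangle-2z\langle q\tanh zq\rangle+z^2\le\langle q^2\rangle+z^2.
\]
Set $z=\alpha^{-1/6}$. Rescaling $q$ by $\sqrt{\delta z}$ and using dominated convergence gives $\langle q^2\rangle\sim1/(\delta z)=2\alpha^{-1/3}$. The right side is therefore asymptotic to $3\alpha^{-1/3}$. $\square$

The last example explains the cube root. A gating charge $z$ provides feedback that reduces the thermal variance to $1/(\delta z)$, while its own motion adds $z^2$. Theorem 2 shows that under strong driving no kinetic scheme improves on this compromise at leading order.

If the conductances differ by at most a factor $R$, then (\ref{floor}) bounds the ordinary variance below by $\Theta k_BT/(RC)$. Some such restriction is needed. Put almost all probability on a level of very small conductance, with any smooth Gaussian mixture as its voltage law. Put the rest on the law in (\ref{slater}), translated slightly to cancel the current. Then (\ref{main}) holds. With unrestricted conductances, therefore, {\em every} voltage distribution can be approached for every $\Delta>0$, whereas only the NJ Gaussian occurs at $\Delta=0$.

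{\bf\em Removal of the Gaussian tails.} Keep the units of the proof, and fix levels that include both $E=\delta$ and $E=-\delta$. Let $d_c$ be the half-width $d$ at which the lowest Dirichlet eigenvalue of
\begin{equation}
 -4\,\partial_V^2+V(V-\delta)-2\qquad\mbox{on }(-d,d)
\label{schr}
\end{equation}
vanishes. Then {\em $\Pr\{|V|>d\}$ can be made arbitrarily small if and only if $d\ge d_c$}, whatever the conductances of the fixed levels.

By Theorem 1 and compactness, the question is whether some law supported in $[-d,d]$ satisfies (\ref{main}). With $\delta$ replaced by $E$ in (\ref{schr}), the lowest eigenvalue is even and concave in $E$, so it is smallest at $E=\pm\delta$. If it is positive there, (\ref{form}) forces $\Pi<0$. Otherwise, place the squared ground state and its mirror image on the two extreme levels, with probabilities inversely proportional to their conductances. This law has $I=0$ and $\Pi\ge0$.

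As $d$ grows, the eigenvalue decreases strictly from $+\infty$ to $-\delta^2/4$. Hence $d_c$ is finite for every $\Delta>0$. The scaling $V=\delta^{-1/3}y$ shows that $d_c$ is of order $\alpha^{-1/6}$ for large $\alpha$.

\section{A large membrane with independent channels}

Consider next many channels, of finitely many types, that interact only through the voltage. Each has an arbitrary finite scheme, with smooth rates in detailed balance and constant gating charges. Let $n_i$ count the channels in conformation $i$, which has charge $z_i$, reversal potential $E_i$ and single-channel conductance $\gamma_i\in[0,\gamma]$. The macroscopic current balance is
\[
 C\dot V+\sum_iz_i\dot n_i=-\sum_i\gamma_in_i(V-E_i).
\]
Let $(V_0,\bar n)$ be a linearly stable resting state. Its conductance is $G=\sum_i\gamma_i\bar n_i>0$, and its rate of Joule heating is $P=\sum_i\gamma_i\bar n_i(V_0-E_i)^2$.

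Put $v=(V-V_0)\sqrt{C/k_BT}$ and $y_i=(n_i-\bar n_i)/\sqrt{\bar n_i}$, and measure time in units of $C/G$. The linear noise approximation \cite{vk} is
\begin{equation}
 d(v+\zeta\cdot y)=-(v+b\cdot y)dt+\sqrt2\,dB_t,\qquad
 dy=-A(y-\zeta v)dt+\sqrt{2A}\,dB'_t,
\label{lna}
\end{equation}
with independent Brownian motions $B$ and $B'$. By detailed balance, the relaxation matrix $A$ is symmetric and positive semidefinite. The vector $y$ lies in the subspace that conserves the number of channels of each type. The vectors $\zeta$ and $b$ are the orthogonal projections onto this subspace of the vectors with entries
\[
 z_i\sqrt{\frac{\bar n_i}{Ck_BT}}\qquad\mbox{and}\qquad
 \frac{\gamma_i(V_0-E_i)}{G}\sqrt{\frac{\bar n_iC}{k_BT}}.
\]
In particular,
\begin{equation}
 |b|^2\le\beta^2\equiv\frac{\gamma CP}{G^2k_BT}.
\end{equation}
If all open channels have conductance $\gamma$, then $k_B\beta^2$ is the mean entropy produced by one open channel in one membrane time constant.

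{\bf\em Theorem 3.} {\em In the steady state of (\ref{lna}),}
\begin{equation}
 \frac{C\,\mathrm{Var}(V)}{k_BT}\ \ge\
 \min_{t\ge0}\ \frac{t^2+(1+\beta t)^{-1}}{1+t^2}.
\label{ind}
\end{equation}
{\em For given $C$, $G$, $\gamma$ and a resting potential strictly between two given reversal potentials, the bound is approached by two-state K$^+$ and Na$^+$ channels.}

{\em Proof.} Let $\xi=(v,y)$, let $e$ be the unit vector in the $v$ direction, and regard $b$ as a vector orthogonal to $e$. Define the symmetric matrix $\mathsf M$ by
\[
 \xi^T\mathsf M\xi=v^2+(y-\zeta v)^TA(y-\zeta v).
\]
Then (\ref{lna}) has drift $-(\mathsf M+eb^T)\xi$ and noise covariance $2\mathsf M$. Its stationary covariance $\Sigma$ solves
\begin{equation}
 (\mathsf M+eb^T)\Sigma+\Sigma(\mathsf M+be^T)=2\mathsf M.
\label{lyap}
\end{equation}
Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_k$. The diagonal of (\ref{lyap}) reads $\sigma_k(\mathsf M_{kk}+e_kb_k)=\mathsf M_{kk}$, and $\mathsf M_{kk}\ge e_k^2$. For $e_k\ne0$ put $r_k=b_k/e_k$. It follows that $\sigma_k\ge1$ if $r_k\le0$, and $\sigma_k\ge1/(1+r_k)$ if $r_k>0$.

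Under the probability weights $e_k^2$, the $r_k$ have mean $e\cdot b=0$ and mean square at most $\beta^2$. Let $p>0$ be the total weight of the indices with $r_k\le0$. If $p=1$, then $\langle v^2\rangle\ge1$ and we are done. Otherwise let $\bar r$ be the conditional mean of $r_k$ over the remaining indices. The Cauchy-Schwarz inequality on each of the two groups gives
\[
 \beta^2\ge(1-p)\bar r^2+\frac{(1-p)^2}{p}\,\bar r^2=\frac{1-p}{p}\,\bar r^2.
\]
So $\bar r\le\beta t$ with $t^2=p/(1-p)$. By Jensen's inequality,
\[
 \langle v^2\rangle=\sum_ke_k^2\sigma_k\ge p+\frac{1-p}{1+\beta t},
\]
which proves (\ref{ind}).

For sharpness, take two-state channels of open conductance $\gamma$. Keep the numbers of open channels fixed and let the open probabilities tend to zero, so that $|b|\to\beta$. Choose the two gating charges so that $\zeta=tb/|b|$, with $t$ the minimizer in (\ref{ind}). Then speed up all gating rates by a common factor. The only slow direction is $(1,\zeta)$, and its relaxation rate tends to $(1+|b|t)/(1+t^2)>0$, so the resting state is stable. By (\ref{lyap}), $\Sigma$ tends to the matrix with eigenvalue $1/(1+|b|t)$ in that direction and eigenvalue $1$ on its orthogonal complement. Hence $\langle v^2\rangle\to[t^2+(1+|b|t)^{-1}]/(1+t^2)$. $\square$

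In this optimal membrane, depolarization opens the K$^+$ channels and closes the Na$^+$ channels. For large $\beta$ the bound (\ref{ind}) is asymptotic to $3(4\beta^2)^{-1/3}$, the same cube-root law as in (\ref{asym}). As an illustration, take $C/G=1.5$~ms, $\gamma=20$~pS, and a resting potential $12$~mV above one reversal potential and $115$~mV below the other. At room temperature $\beta\approx100$, and the least possible variance is about $0.08\,k_BT/C$.

\section{Summary}

When arbitrary finite schemes are allowed, charge conservation and the second law, in the form (\ref{main}), are the only constraints on the limits of stationary histograms in the model of \cite{qzq}. Since (\ref{main}) contains no kinetic parameters, it also tests detailed balance of gating from a joint histogram of voltage and level, and no stronger closed condition on such histograms exists. The ionic batteries allow passive channels to reduce the voltage variance below its NJ value. At constant capacitance, the best reduction of the conductance-weighted variance is $\Theta(\alpha)$, which decays as a cube root. Independent channels obey the corresponding sharp bound (\ref{ind}) in the linear noise approximation.

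These results concern the instantaneous voltage, including its gating-charge fluctuations, and do not bound the noise in a restricted frequency band. The general construction is cooperative and gives no estimate of the number of conformations it needs. Which histograms can be reached with a prescribed number of conformations remains open.

\end{document}
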